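# An Exact Robust Stability Theorem for Nonlinear Networks with Frequency-dependent Passivity Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers networks of nonlinear, possibly time-varying or switching subsystems described by frequency-dependent passivity indices. The indices are rational and may be negative, the direct feedthrough obeys a regularity condition, and the interconnection is a stable linear system. We first show that the two compensation inequalities known for linear feedback loops, taken strictly up to infinite frequency, also guarantee stability of nonlinear loops. The main result is a necessary and sufficient condition for an $L_2$-gain bound that is uniform over all subsystems with the given indices, up to an arbitrarily small tolerance. It assumes that each index pair is met strictly by some linear model. The condition combines stability of the network of these models with a matrix inequality in two constant weights per subsystem. The ratio of the two weights is limited by the spectrum of a product of Wiener–Hopf operators. An example shows that this limit cannot be dropped, even when all linear subsystems with the given indices yield a stable loop.

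## 1. Introduction

Passivity indices reduce the stability analysis of a network to a few properties of its subsystems. With constant indices, the theory covers nonlinear subsystems and general interconnections (Moylan and Hill, 1978; van der Schaft, 2017). Power converters, however, typically lack passivity only in certain frequency bands, which has led to indices that depend on frequency (Harnefors et al., 2016).

Jane-Soneira et al. (2026) proved a feedback theorem for the frequency-dependent input feedforward passivity (IFP) index $\nu$ and output feedback passivity (OFP) index $\rho$. A well-posed loop of two stable linear time-invariant (LTI) systems without imaginary zeros is stable if $\nu_1+\rho_2>0$ and $\nu_2+\rho_1>0$ at every frequency. They name linearity as the price of this result and leave general interconnections open. Other recent frequency-wise network tests also concern LTI systems (Gorbunov et al., 2026; Hallinan and Lestas, 2026).

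For a nonlinear system, each index is an integral quadratic constraint (IQC) on signals of finite energy. Constant weighted sums of IQCs describe exactly which bounds hold for finite-energy solutions (Megretski and Treil, 1993). They do not tell whether the solutions have finite energy. For that step, the IQC theorem assumes a homotopy (Megretski and Rantzer, 1997). Time-domain proofs use sign conditions on the multiplier or a known terminal cost (Seiler, 2015; Scherer and Veenman, 2018), and the converse theorems of Khong and Kao (2021) also impose sign conditions. These sign conditions fail once $\rho$ is negative at some frequency. To our knowledge, no exact stability condition is available in that case.

*Contributions:* We work with bounded rational indices and with causal finite-gain subsystems whose direct feedthrough satisfies the high-frequency index inequalities incrementally. Theorem 1 extends the two-system theorem to this class, provided its inequalities are also strict at infinity. Theorem 2 treats any stable LTI interconnection, assuming that each index pair is met strictly by an LTI model. It characterizes when the gain is uniformly bounded under an arbitrarily small tolerance on the indices, and it gives the worst-case gain. The new ingredient is one number per subsystem, the largest relative weight that its OFP index may receive. Below this value, we construct the missing homotopy. Larger weights add nothing, because a switching subsystem can violate the corresponding inequality for an arbitrarily long time and restore it afterwards.

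## 2. Preliminaries and Problem Statement

*Notation:* $L_2$ is the space of real square-integrable signals on $[0,\infty)$, extended by zero to negative times. $L_{2e}$ is its locally square-integrable extension, and $P_T$ is truncation after time $T$. $RH_\infty$ denotes the proper, stable, real-rational matrices, and $\mathrm H\{A\}\doteq(A+A^*)/2$.

A *symbol* $\Pi(\omega)$ is a real-rational matrix function of $j\omega$ that is bounded and hermitian for real $\omega$. It defines a shift-invariant quadratic form and a self-adjoint Wiener–Hopf operator $T_\Pi$ on $L_2$ by
$$\langle w,T_\Pi w\rangle=\frac1{2\pi}\int_{\mathbb R} w(j\omega)^*\Pi(\omega)w(j\omega)\,d\omega .$$
A form is *strictly negative* if it is at most $-\delta\|w\|^2$ for some $\delta>0$. For a form with a symbol, this means $\Pi(\omega)\prec0$ for all $\omega\in[0,\infty]$. The letter $C$ denotes constants that may change from line to line.

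**Definition 1 (Subsystem).** A subsystem is a causal map $H:L_{2e}\to L_{2e}$ with finite $L_2$-gain and equally many inputs and outputs, of the form
$$(Hu)(t)=\varphi(t,u(t))+(Fu)(t).$$
The feedthrough $\varphi$ is measurable in $t$ and uniformly Lipschitz in $u$, with $\varphi(t,0)=0$. For every $\kappa>0$, there is a partition $0=s_0<s_1<\dots\to\infty$ such that
$$\|P_{s_{i+1}}(Fu-Fu')\|\le\kappa\|P_{s_{i+1}}(u-u')\|\quad\text{whenever }P_{s_i}u=P_{s_i}u'.$$

The condition on $F$ is a form of strong causality (Willems, 1971). It admits globally Lipschitz state-space models without feedthrough, delays, and arbitrary switching logic with a positive dead time.

**Definition 2 (Frequency-dependent passivity indices).** For symbols $\nu$ and $\rho$, let
$$q_0(u,y)\doteq\langle u,y\rangle-\langle u,T_\nu u\rangle,\qquad q_1(u,y)\doteq\langle u,y\rangle-\langle y,T_\rho y\rangle .$$
A subsystem *has indices* $(\nu,\rho)$ if

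- (i) $q_0(u,Hu)\ge0$ and $q_1(u,Hu)\ge0$ for all $u\in L_2$, and
- (ii) all increments $a=u-u'$, $b=\varphi(t,u)-\varphi(t,u')$ satisfy $a^\top b\ge a^\top\nu(\infty)a$ and $a^\top b\ge b^\top\rho(\infty)b$.

Condition (ii) serves only to solve algebraic loops. The indices may be scalars or matrices. For an LTI system that is invertible on the imaginary axis, scalar indices are exactly the bounded rational lower bounds of the indices of Jane-Soneira et al. (2026).

**Remark 1 (Obtaining indices).** Suppose that $H$ is a stable loop of an LTI system and a nonlinearity $v\mapsto w$ with $|w|\le|v|$. The first inequality in (i) holds if, for some constant $\sigma\ge0$, the LTI part satisfies $\operatorname{Re}(u^*y)-u^*\nu(\omega)u\ge\sigma(|v|^2-|w|^2)$ at each frequency. The second is obtained in the same way.

We connect $n$ subsystems through $M\in RH_\infty$:
$$u=r-My,\qquad y_k=H_ku_k,\quad k=1,\dots,n. \tag{1}$$

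**Definition 3 (Stability and worst-case gain).** The network (1) is *well posed* if every $r\in L_{2e}$ yields a unique solution that depends causally on $r$. It is *stable* if, in addition, the gain from $r$ to $y$ is finite. Let $\Gamma(\varepsilon)$ be the supremum of this gain over all subsystems with the *lowered* indices $(\nu_k-\varepsilon I,\rho_k-\varepsilon I)$. A network that is not stable counts as having infinite gain. The worst-case gain is $\Gamma\doteq\lim_{\varepsilon\downarrow0}\Gamma(\varepsilon)$.

The problem is to decide from $M$ and the indices whether $\Gamma<\infty$, and to compute $\Gamma$. A superscript $\varepsilon$ marks forms with lowered indices.

**Assumption 1 (Nominal models).** For each $k$, there are $K_k\in RH_\infty$ and $\delta>0$ such that $q_{k,i}(u,K_ku)\ge\delta\|u\|^2$ for all $u\in L_2$ and $i=0,1$.

If an LTI model meets the indices non-strictly, adding a small positive multiple of $I$ gives Assumption 1 for the lowered indices. The network with $H=K\doteq\operatorname{diag}(K_k)$ is called *nominal*. It is stable if and only if $(I+MK)^{-1}\in RH_\infty$. We often use the deviation $z=y-Ku$ and write $\hat q(u,z)\doteq q(u,Ku+z)$.

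## 3. Nonlinear Frequency-Dependent Passivity Analysis

### 3.1. Definition and Properties

We first consider one subsystem and omit the index $k$. For $\theta\in[0,1]$, the mixture $q_\theta\doteq(1-\theta)q_0+\theta q_1$ is the form of the operator
$$\mathbf T_\theta=\begin{bmatrix}-(1-\theta)T_\nu&\tfrac12I\\ \tfrac12I&-\theta T_\rho\end{bmatrix}.$$

**Definition 4 (Critical weight).** The critical weight $\theta^\star$ is the smallest $\theta\in[0,1]$ at which $\mathbf T_\theta$ is not invertible. If there is none, then $\theta^\star\doteq1$.

Since $\mathbf T_0$ is invertible, $\theta^\star>0$.

**Proposition 1 (Formula for the critical weight).** Let $\lambda$ be the largest element of $\{0\}\cup(\operatorname{spec}\{T_\nu T_\rho\}\cap\mathbb R)$. Then
$$\theta^\star=\begin{cases}1,&\lambda<1,\\[2pt] \tfrac12\big(1-\sqrt{1-1/\lambda}\big),&\lambda\ge1.\end{cases}$$

*Proof.* Exchange the block columns of $\mathbf T_\theta$ and take a Schur complement. This shows that $\mathbf T_\theta$ is invertible if and only if $I-4\theta(1-\theta)T_\nu T_\rho$ is. The factor $4\theta(1-\theta)$ increases from $0$ to its maximum $1$ on $[0,\frac12]$. Hence there is no singular point if $\lambda<1$. Otherwise, the first one solves $4\theta(1-\theta)\lambda=1$. ∎

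**Proposition 2 (Behavior below and at the critical weight).** Let Assumption 1 hold.

- (i) For each $\theta\in[0,\theta^\star)$, there is $Q\in RH_\infty$ such that $z\mapsto\hat q_\theta(Qz,z)$ is strictly negative.
- (ii) If $\theta^\star<1$, then for each $\eta>0$ there is a nonzero $p\in L_2$ with compact support in $(0,\infty)$ such that $\hat q_{\theta^\star}(v,p)\ge-\eta\|p\|^2$ for all $v\in L_2$.

*Proof.* Part (a) studies a Schur complement and yields (ii). Part (b) derives (i) by the standard reduction to a Nehari problem.

Part (a): By Assumption 1, $\hat q_\theta(u,0)\ge\delta\|u\|^2$. Therefore
$$\min_{u\in L_2}\hat q_\theta(u,z)=\langle z,S_\theta z\rangle ,$$
where the Schur complement $S_\theta$ is bounded, self-adjoint and norm-continuous in $\theta$. The substitution $y=Ku+z$ is boundedly invertible on $L_2\times L_2$. Thus $S_\theta$ is invertible if and only if $\mathbf T_\theta$ is.

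Choosing $u=0$ gives $S_0\preceq0$, so the largest spectral value of $S_0$ is negative. By continuity, it stays negative on $[0,\theta^\star)$, and it equals zero at $\theta^\star$ if $\theta^\star<1$. Signals with compact support in $(0,\infty)$ are dense in $L_2$, which proves (ii).

Part (b): Fix $\theta<\theta^\star$, and let $\Pi_{ij}$ be the blocks of the symbol of $\hat q_\theta$. Take a spectral factorization $\Pi_{11}=U^*U$ with $U^{\pm1}\in RH_\infty$, and set $R\doteq U^{-*}\Pi_{12}$ and $E\doteq R^*R-\Pi_{22}$. With norms on the whole time axis,
$$\hat q_\theta(u,z)=\|Uu+Rz\|^2-\langle z,T_Ez\rangle .$$
Let $P_-$ be the restriction to negative times. Minimizing over $u\in L_2$ gives, for some $\delta'>0$,
$$\|P_-Rz\|^2-\langle z,T_Ez\rangle=\langle z,S_\theta z\rangle\le-\delta'\|z\|^2 .$$
Hence $E\succeq\delta'I$, and $E=V^*V$ with $V^{\pm1}\in RH_\infty$. The same inequality shows that the Hankel operator $P_-RV^{-1}$ on $L_2$ has norm less than one. By Nehari's theorem, this norm is the distance from $RV^{-1}$ to $RH_\infty$ in the supremum norm (Francis, 1987). Choose $X\in RH_\infty$ with $\|RV^{-1}+X\|_\infty<1$. Then $Q\doteq U^{-1}XV$ gives
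$$\hat q_\theta(Qz,z)=\|(X+RV^{-1})Vz\|^2-\|Vz\|^2,$$
which is strictly negative. ∎

### 3.2. Connection to Scalar Passivity Indices

For constant scalar indices, $\lambda=\max\{\nu\rho,0\}$. For frequency-dependent indices, $\lambda$ can exceed $\max_\omega\nu(\omega)\rho(\omega)$, as Section 4 shows. Constant lower bounds nevertheless give a simple sufficient test.

**Proposition 3 (Moderate lack of passivity).** Let Assumption 1 hold, and let $\nu\succeq-\nu_0I$ and $\rho\succeq-\rho_0I$ with constants $\nu_0,\rho_0\ge0$. If $\nu_0\rho_0<1$, then $\theta^\star=1$.

*Proof.* The constant indices $(-\nu_0,-\rho_0)$ satisfy Assumption 1 with the same $K$ and have critical weight one. Their Schur complement is therefore strictly negative for $\theta<1$. It dominates $S_\theta$, which is thus invertible for $\theta<1$. ∎

### 3.3. Stability of Feedback Interconnections

For weights $\alpha_k,\beta_k\ge0$, let
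$$q(u,y)\doteq\sum_{k=1}^n\big(\alpha_kq_{k,0}(u_k,y_k)+\beta_kq_{k,1}(u_k,y_k)\big). \tag{2}$$
We call $Q\in RH_\infty$ *separated* if $z\mapsto\hat q(Qz,z)$ is strictly negative for some weights. The next statement is the homotopy argument of Megretski and Rantzer (1997), with weights that may vary along the path. Appendix A gives a proof for our class of subsystems.

**Proposition 4 (Homotopy).** Let $H=\operatorname{diag}(H_k)$, where $H_k$ has indices $(\nu_k,\rho_k)$, and let $K_k\in RH_\infty$ be arbitrary. If $Q$ is separated, then the loop
$$u=Qz+e,\qquad z=(H-K)u \tag{3}$$
is well posed. Suppose also that an $H_\infty$-continuous path of separated matrices joins $Q$ to one whose loop maps $L_2$ into $L_2$. Then $\|u\|+\|z\|\le C\|e\|$ for all $e\in L_2$, with $C$ independent of $H$.

**Theorem 1 (Compensation for two nonlinear systems).** Let the subsystems $H_1$ and $H_2$ have indices that satisfy
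$$\nu_1(\omega)+\rho_2(\omega)\succ0,\qquad \nu_2(\omega)+\rho_1(\omega)\succ0\qquad\forall\omega\in[0,\infty].$$
Then the loop $u_1=r_1-y_2$, $u_2=r_2+y_1$ is stable, with a gain bound that depends only on the indices.

*Proof.* Take $K=0$ and consider the interconnections $u_1=-\tau y_2$, $u_2=y_1$ for $\tau\in(0,1]$. Choose $\alpha_1=1/\tau$, $\beta_1=\alpha_2=1$ and $\beta_2=\tau$. The coefficient of $\langle y_1,y_2\rangle$ in (2) is then $-1-\tau+1+\tau=0$, so
$$q=-\tau\langle y_2,T_{\nu_1+\rho_2}y_2\rangle-\langle y_1,T_{\nu_2+\rho_1}y_1\rangle .$$
Every interconnection on this path is thus separated. For small $\tau$, the loop is stable by the small-gain theorem. Proposition 4 applies. ∎

### 3.4. Stability of Networks

We call the weights *admissible* if
$$\alpha_k,\beta_k\ge0,\qquad\beta_k\le\theta_k^\star(\alpha_k+\beta_k),\qquad k=1,\dots,n. \tag{4}$$
Let $\alpha,\beta,\nu,\rho$ be the block-diagonal matrices with blocks $\alpha_kI,\beta_kI,\nu_k,\rho_k$. The form $y\mapsto-q(-My,y)$ has the symbol
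$$\Phi(\omega)\doteq\mathrm H\{(\alpha+\beta)M(j\omega)\}+M(j\omega)^*\alpha\nu(\omega)M(j\omega)+\beta\rho(\omega).$$
We can now state the main result.

**Theorem 2 (Exact network condition).** Consider the network (1) under Assumption 1.

- (i) $\Gamma<\infty$ if and only if the nominal network is stable and some admissible weights satisfy
$$\Phi(\omega)\succ0\qquad\forall\omega\in[0,\infty]. \tag{5}$$
- (ii) For $\gamma>0$, $\Gamma<\gamma$ if and only if the nominal network is stable and some admissible weights make the following form in $(u,y)$ strictly negative:
$$q(u,y)+\|y\|^2-\gamma^2\|u+My\|^2. \tag{6}$$
- (iii) Suppose that the nominal network is stable and that no nonzero admissible weights give $\Phi(\omega)\succeq0$ for all $\omega$. Then, for every $\varepsilon>0$, there are time-invariant subsystems with the lowered indices and an input $r\in L_2$ such that $y\notin L_2$.

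Necessity rests on the following construction. It turns any signal pair that satisfies the constraints $\theta=0$ and $\theta=\theta^\star$ strictly into a repeated motion of a subsystem that has both indices. We say that $u^\circ$ decays exponentially if $e^{at}u^\circ\in L_2$ for some $a>0$.

**Proposition 5 (Worst-case subsystems).** Consider one index pair under Assumption 1, and let $\varepsilon>0$. Let $z^\circ\in L_2$ have compact support, let $u^\circ$ decay exponentially, and suppose that
$$\hat q_0(u^\circ,z^\circ)>0,\qquad\hat q_{\theta^\star}(u^\circ,z^\circ)>0 .$$
For all sufficiently large $b$ and $L$, there is a time-invariant subsystem $H$ with the lowered indices such that
$$u=v_b+\sum_{j\ge1}u^\circ(\cdot-t_j)\quad\Longrightarrow\quad(H-K)u=\sum_{j\ge1}z^\circ(\cdot-t_j). \tag{7}$$
Here $t_j=b^{-2}+jL$, and $v_b$ is a constant vector of length $b$ on $[0,1]$ and zero elsewhere. Moreover, $H-K$ has a positive dead time.

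*Proof.* If $z^\circ=0$, take $H=K$. Otherwise, Part (a) splits time into rounds, Part (b) defines $H$, Part (c) verifies its indices, and Part (d) proves (7).

Part (a): For $\eta>0$, define
$$g_\theta(v,z)\doteq\hat q^{\,\varepsilon}_\theta(v,z)-\eta(\|v\|^2+\|z\|^2),$$
which is affine in $\theta$. Choose $\eta$ so small that $g_\theta(v,0)\ge\eta\|v\|^2$ for all $\theta$, and that $g_0$ and $g_{\theta^\star}$ are positive at $(u^\circ,z^\circ)$.

If $\theta^\star<1$, lowering the indices adds $\varepsilon\big((1-\theta^\star)\|v\|^2+\theta^\star\|Kv+z\|^2\big)$ to $\hat q_{\theta^\star}$. For small $\eta$, this is at least $2\eta(\|v\|^2+\|z\|^2)$. Proposition 2(ii) then provides a compactly supported $p\ne0$, vanishing on some interval $[0,h]$, with
$$g_{\theta^\star}(v,p)\ge0\qquad\forall v\in L_2. \tag{8}$$
Since $g_\theta$ is coercive in $v$, there is $B>0$ such that $g_\theta(v,z)\ge-B$ for all $v$ and $\theta$ whenever $z$ is a shift of $z^\circ$ or $\pm p$.

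Given an input $u$, let $t_0$ be the first time at which $\|P_tu\|=1$. If there is no such time, set $Hu=Ku$. Otherwise, set $t_j=t_0+jL$ and define windows $\chi_j$ as follows. Let $\chi_0=1$ up to $t_0+L/3$, and let $\chi_j=1$ on $[t_j-L/3,t_j+L/3]$ for $j\ge1$. Across each gap, let $(\chi_j,\chi_{j+1})$ pass from $(1,0)$ to $(0,1)$ along the unit circle at constant speed. The windows vanish elsewhere. Then
$$\sum_j\chi_j^2=1,\qquad 0\le1-\sum_j\chi_j(t)\chi_j(s)=\tfrac12\sum_j(\chi_j(t)-\chi_j(s))^2\le\frac{C(t-s)^2}{L^2}.$$
A form with a rational symbol consists of a pointwise term and a convolution term with an exponentially decaying kernel. Replacing its value at $w$ by the sum of its values at $\chi_jw$ therefore causes an error of at most $CL^{-2}\|w\|^2$. This is the IMS localization technique (Cycon et al., 1987). For large $L$, we obtain
$$\hat q^{\,\varepsilon}_\theta(u,z)\ge\sum_{j\ge0}g_\theta(\chi_ju,\chi_jz)\qquad\forall u,z\in L_2. \tag{9}$$
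We also take $L\ge3$ so large that $z^\circ$ and $p$ are supported in $[0,L/3]$.

Part (b): Let $Hu=Ku+z$, where $z=\sum_jz_j$, $z_0=0$, and $z_j$ is supported in $[t_j,t_j+L/3]$. Thus $\chi_jz=z_j$. Before round $j\ge1$, the subsystem evaluates the accounts
$$c_\theta\doteq\sum_{i<j}g_\theta(\chi_iu,z_i)=(1-\theta)c_0+\theta c_1 ,$$
which depend only on the input up to $t_j-L/3$. It then applies the first applicable rule:

- (R1) If $c_0\ge2B$ and $c_{\theta^\star}\ge2B$, then $z_j=z^\circ(\cdot-t_j)$.
- (R2) If $c_1<0$, then $z_j=\pm p(\cdot-t_j)$.
- (R3) Otherwise, $z_j=0$.

Part (c) shows that (R2) never occurs if $\theta^\star=1$. To select the sign in (R2), split $\chi_ju=v_-+v_+$ at $t_j$. The minimum
$$m(v_-,z)\doteq\min_{v_+\in L_2[t_j,\infty)}g_{\theta^\star}(v_-+v_+,z)$$
is a quadratic form in $(v_-,z)$. With $p_j=p(\cdot-t_j)$, the parallelogram law and (8) give
$$m(v_-,p_j)+m(v_-,-p_j)=2m(v_-,0)+2m(0,p_j)\ge0 .$$
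Choose the plus sign if $m(v_-,p_j)\ge0$ and the minus sign otherwise. Then (R2) does not decrease $c_{\theta^\star}$, whatever the input after $t_j$ is.

The sign depends only on the input up to $t_j$, and $p_j$ vanishes until $t_j+h$. Hence $u\mapsto z$ has a positive dead time. It commutes with delays, because all times are measured from $t_0$.

Part (c): Rule (R3) decreases no account. All accounts are thus nonnegative until (R1) is first used. From then on, $c_{\theta^\star}\ge B$, since only (R1) can decrease this account. In particular, (R2) never occurs if $\theta^\star=1$. Whenever (R2) is used,
$$c_0\ge(1-\theta^\star)c_0=c_{\theta^\star}-\theta^\star c_1\ge B .$$
Therefore $c_0\ge0$ after every round, whichever rule is applied.

Since $\hat q_0^{\,\varepsilon}(0,z)\le0$, Young's inequality gives $g_0(v,z)\le C\|v\|^2-\frac\eta2\|z\|^2$. Summing over the rounds and using $c_0\ge0$ yields
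$$\|z\|^2\le(2C/\eta)\|u\|^2 .$$
So $H$ has finite gain, and for $u\in L_2$ the rules (R1) and (R2) are used only finitely often. All late rounds use (R3), which means that $c_1\ge0$ in these rounds. By (9), both $\hat q_0^{\,\varepsilon}(u,z)$ and $\hat q_1^{\,\varepsilon}(u,z)$ are nonnegative. The feedthrough of $H$ is $K(\infty)$, which satisfies Definition 2(ii) by Assumption 1.

Part (d): Let $b\ge1$ satisfy $\eta b^2\ge2B$, and apply the input in (7). Then $t_0=b^{-2}$, and all accounts are at least $2B$ after round $0$. By exponential decay, $\|\chi_ju-u^\circ(\cdot-t_j)\|\to0$ as $L\to\infty$, uniformly in $j\ge1$. For large $L$, each use of (R1) therefore increases $c_0$ and $c_{\theta^\star}$. By induction, (R1) is used in every round. ∎

*Proof of Theorem 2.* Parts (a) and (b) prove the two directions of (ii). Part (c) deduces (i), and Part (d) proves (iii). If the nominal network is stable, then (1) is the loop (3) with
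$$Q=Q_M\doteq-(I+MK)^{-1}M,\qquad e=(I+MK)^{-1}r .$$

Part (a): Let the nominal network be stable, and let (6) be strictly negative. After a small change of the weights, we have $d_k\doteq\alpha_k+\beta_k>0$ and $\theta_k\doteq\beta_k/d_k<\theta_k^\star$. For $\tau\in[0,1]$, let $\mathcal Q_\tau$ be the set of $Q\in RH_\infty$ for which
$$z\mapsto\sum_kd_k\,\hat q_{k,\tau\theta_k}\big((Qz)_k,z_k\big) \tag{10}$$
is strictly negative. These sets have the following properties.

- $\mathcal Q_\tau$ is convex, since (10) is convex in $Q$ by Assumption 1.
- $\mathcal Q_\tau$ is nonempty, since Proposition 2(i) provides a block-diagonal element.
- Each element of $\mathcal Q_\tau$ belongs to $\mathcal Q_{\tau'}$ for all $\tau'$ near $\tau$.
- $Q_M\in\mathcal Q_1$, as follows by restricting (6) to $u=-My$.

Cover $[0,1]$ by finitely many overlapping intervals, on each of which the sets $\mathcal Q_\tau$ share an element. The segment between the elements of two consecutive intervals lies in $\mathcal Q_\tau$ for any $\tau$ in their overlap. This yields a polygonal path of separated matrices from some $Q_0\in\mathcal Q_0$ to $Q_M$. By compactness, the path remains separated for the lowered indices if $\varepsilon$ is small.

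Since $\hat q_{k,0}^{\,\varepsilon}(0,z)\le0$, convexity shows that $tQ_0$ is separated for all $t\in(0,1]$, with the same $\varepsilon$. Now take any subsystems with the lowered indices. Their loop with $tQ_0$ is stable for small $t$ by the small-gain theorem. By Proposition 4, the network (1) is stable.

For small $\varepsilon$, the form (6) remains nonpositive with $q^\varepsilon$ in place of $q$ and some $\gamma'<\gamma$ in place of $\gamma$. Every solution with $r\in L_2$ lies in $L_2$ and has $q^\varepsilon(u,y)\ge0$. Hence $\|y\|\le\gamma'\|r\|$, and $\Gamma<\gamma$.

Part (b): Let $\Gamma<\gamma$, and choose $\varepsilon>0$ and $\gamma'<\gamma$ with $\Gamma(\varepsilon)\le\gamma'$. The nominal network is stable, because the $K_k$ are among the subsystems considered. Write $y=Ku+z$ and $r=u+My$. We claim that no pair $(u,z)$ in $L_2$ makes all $2n+1$ forms
$$\|y\|^2-\gamma'^2\|r\|^2,\qquad\hat q_{k,0}(u_k,z_k),\qquad\hat q_{k,\theta_k^\star}(u_k,z_k) \tag{11}$$
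positive.

Suppose otherwise. By density, some compactly supported pair $(u^\circ,z^\circ)$ does so. The associated $y^\circ$ and $r^\circ$ decay exponentially. Apply Proposition 5 to each $(u_k^\circ,z_k^\circ)$ with common $b$ and $L$, and let $v$ stack the signals $v_b$. The resulting network has the solution
$$r=(I+MK)v+\sum_{j\ge1}r^\circ(\cdot-t_j),\qquad y=Kv+\sum_{j\ge1}y^\circ(\cdot-t_j). \tag{12}$$
By causality, $\|P_Ty\|\le\gamma'\|P_Tr\|$ for all $T$. The long-run energies per round of $y$ and $r$ tend to $\|y^\circ\|^2$ and $\|r^\circ\|^2$ as $L\to\infty$. Thus $\|y^\circ\|\le\gamma'\|r^\circ\|$, which is a contradiction.

By Proposition 6 in Appendix A, a nonzero nonnegative combination of the forms (11) is nonpositive. Its first coefficient is nonzero, since $z=0$ with all $u_k\ne0$ makes the other forms positive. After normalization, we have weights with
$$q(u,y)+\|y\|^2-\gamma'^2\|r\|^2\le0 .$$
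They are admissible, because they combine only $q_{k,0}$ and $q_{k,\theta_k^\star}$. Multiply this inequality by $1+\eta$, where $\eta>0$ and $(1+\eta)\gamma'^2<\gamma^2$. For the rescaled weights, (6) is at most
$$-\eta\|y\|^2-\big(\gamma^2-(1+\eta)\gamma'^2\big)\|r\|^2 .$$
Since $u=r-My$, the form (6) is strictly negative.

Part (c): Restricting a strictly negative form (6) to $u=-My$ gives (5). Conversely, let (5) hold and scale the weights so that $\Phi\succ I$. By Finsler's lemma and compactness of $[0,\infty]$, the form (6) is strictly negative for large $\gamma$. Hence (i) follows from (ii).

Part (d): Restrict the last $2n$ forms in (11) to $u=Q_Mz$. By hypothesis, no nonzero nonnegative combination of them is nonpositive. Proposition 6 and density give a compactly supported $z^\circ\neq0$ that makes all of them positive. The signal $u^\circ=Q_Mz^\circ$ decays exponentially, and $r^\circ=0$.

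Apply Proposition 5 as in Part (b). The network is well posed, because the nominal network is and $H-K$ has a dead time. In (12), we have $r\in L_2$, whereas $z\notin L_2$ by (7). Since $z=y-K(r-My)$, it follows that $y\notin L_2$. ∎

The argument applies to other pairs of constraints as well.

**Corollary 1 (General pairs of IQCs).** Replace $q_{k,0}$ and $q_{k,1}$ by any two forms with symbols such that $q_{k,0}(0,y)\le0$ for all $y$ and the Wiener–Hopf operator of $q_{k,0}$ is invertible. In Definition 2(ii), use these symbols at $\omega=\infty$. Let lowering mean adding $\varepsilon\|u\|^2$ to $q_{k,0}$ and $\varepsilon\|y\|^2$ to $q_{k,1}$. Then Theorem 2 holds under Assumption 1, with $\theta_k^\star$ given by Definition 4 for the operator of $q_{k,\theta}$.

*Proof.* The proofs of Propositions 2, 4 and 5 and of Theorem 2 use no other property of the two forms. ∎

This covers, for example, a gain bound combined with an arbitrary rational IQC, without sign conditions on the latter beyond Assumption 1.

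### 3.5. Interpretation and Comparison to Existing Stability Theorems

Each $\theta_k^\star$ depends only on the indices of subsystem $k$. Once these numbers are known, (4) and (5) are linear in the weights, and the Kalman–Yakubovich–Popov lemma turns them into a semidefinite program. For constant data, (5) is a test of the type of Moylan and Hill (1978). For the loop of Theorem 1 with scalar indices, (5) reads
$$\alpha_1\nu_1+\beta_2\rho_2>0,\qquad 4(\alpha_1\nu_1+\beta_2\rho_2)(\alpha_2\nu_2+\beta_1\rho_1)>(\alpha_1+\beta_1-\alpha_2-\beta_2)^2 .$$

Inequality (5) with unrestricted weights is the usual IQC separation condition. Theorem 2 determines what must be added to it. If all $\theta_k^\star=1$, for example under Proposition 3, stability of one LTI network suffices and no homotopy has to be verified. Otherwise, the weights must also obey (4).

The accounts in Proposition 5 resemble the passivity observers of Hannaford and Ryu (2002), and destabilization by repeated pulses is familiar from structured small-gain theory (Megretski and Treil, 1993; Shamma, 1994). The additional mechanism is rule (R2). The subsystem lets its OFP account become negative and later repays it from its IFP account. The critical weight marks the exchange rate that it can secure against every input.

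**Remark 2 (Scope of necessity).** The subsystems of Proposition 5 switch. We do not claim that (4) is necessary for smaller classes, such as subsystems that satisfy Definition 2(i) incrementally. Moreover, if (5) fails but nonzero admissible weights give $\Phi\succeq0$, Theorem 2 rules out a uniform gain bound without asserting that an individual network diverges.

## 4. Illustrative Example

Consider one scalar subsystem under the feedback $u=r-10y$. For $0<\mu<1$, let
$$\nu(\omega)=-\mu\,a(\omega),\qquad\rho(\omega)=-\frac{\mu}{a(\omega)},\qquad a(\omega)=\frac{\omega^2+9}{3(\omega^2+1)}\in\big[\tfrac13,3\big].$$
The model $K=1$ satisfies Assumption 1 and gives a stable loop. We have
$$\Phi=\alpha\,(10-100\mu a)+\beta\,(10-\mu/a).$$

For every $\mu<1$, the choice $(\alpha,\beta)=(0,1)$ gives $\Phi>7$. The lack of OFP is thus compensated at all frequencies. Moreover, every $H\in RH_\infty$ with these indices gives a stable loop. Indeed, $H(j\omega)=-t<0$ would require $t\le\mu a$ and $1/t\le\mu/a$, which contradicts $\mu<1$. The Nyquist plot therefore avoids the negative real axis.

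To find the critical weight, let $Z$ be the operator on $L_2$ with transfer function $(1-s)/(1+s)$. It is a unilateral shift, so $Z^*Z=I$ and $ZZ^*=I-e_0e_0^*$ for a unit vector $e_0$. The operator $W\doteq2I+Z$ has the transfer function $(s+3)/(s+1)$. Hence
$$T_a=\tfrac13W^*W,\qquad T_{1/a}=3(WW^*)^{-1},\qquad W^*W=WW^*+e_0e_0^* .$$
It follows that $T_\nu T_\rho=\mu^2\big(I+e_0e_0^*(WW^*)^{-1}\big)$. Since $\|W^{-1}e_0\|^2=\sum_{i\ge1}4^{-i}=\frac13$, the spectrum is $\{\mu^2,\frac43\mu^2\}$. Thus $\lambda=\frac43\mu^2$, although $\nu(\omega)\rho(\omega)=\mu^2$ at every frequency.

*Case $\mu<\sqrt3/2$:* Here $\theta^\star=1$, so $(0,1)$ is admissible. By Theorem 2(i), all nonlinear subsystems with these indices give a stable loop with a common gain bound. For $\mu\ge3/5$, this cannot be shown by increasing the feedback gain from $0$ to $10$ with weights of the form (2). At gain one and with $\alpha+\beta=1$, the values $\Phi(0)$ and $\Phi(\infty)$ have the average $1-5\mu/3\le0$.

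*Case $\mu\ge\sqrt3/2$:* Here $\theta^\star\le\frac12$, so admissible weights satisfy $\beta\le\alpha$. Then $\Phi\le-18\alpha+10\beta<0$ for all nonzero admissible weights, and Theorem 2(iii) applies. For $\mu>\sqrt3/2$, no tolerance is needed. Applying the theorem at $\mu_0=\sqrt3/2$ with $\varepsilon=(\mu-\mu_0)/3$ gives a time-invariant subsystem that has the indices $(\nu,\rho)$ and whose loop is unstable.

The exact threshold is therefore $\mu=\sqrt3/2$. Neither the pointwise inequalities nor the LTI subsystems reveal it.

## 5. Conclusions and Future Work

Frequency-dependent compensation of excess and lack of passivity extends to the nonlinear subsystems of Definitions 1 and 2. For stable LTI interconnections and under Assumption 1, nominal stability and a convex test decide exactly whether the indices guarantee a uniform gain bound with a small tolerance. The weight of each OFP index is limited by a critical value that can be computed locally.

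Open questions include the exact condition for incremental indices and for subsystems described by three or more constraints without sign conditions.

## Appendix A. Auxiliary Propositions

**Proposition 6 (S-procedure; Megretski and Treil, 1993).** Let $f_1,\dots,f_N$ be forms on $L_2$ with symbols. If no signal makes all $f_i$ positive, then there are $\xi_i\ge0$, not all zero, such that $\sum_i\xi_if_i\le0$ on $L_2$.

*Proof.* For any $w$ and $w'$, we have $f_i(w+w'(\cdot-T))\to f_i(w)+f_i(w')$ as $T\to\infty$. The closure of the range of $(f_1,\dots,f_N)$ is thus a convex cone. It misses the open positive orthant, and a separating hyperplane provides the $\xi_i$. ∎

*Proof of Proposition 4.* Part (a) gives a bound for finite-energy solutions, Part (b) proves well-posedness, and Part (c) carries out the continuation.

Part (a): If a solution of (3) has $u,e\in L_2$, then
$$0\le\hat q(Qz+e,z)\le-\delta\|z\|^2+C\|e\|(\|z\|+\|e\|).$$
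Hence $\|u\|+\|z\|\le C_1\|e\|$, where $C_1$ does not depend on $H$. The same weights separate all matrices near $Q$, so one constant $C_1$ serves for a whole compact path.

Part (b): Define
$$\psi(t,u)\doteq u-Q(\infty)\big(\varphi(t,u)-K(\infty)u\big).$$
Apply the estimate of Part (a) to the symbol at $\omega=\infty$ and to the increments in Definition 2(ii). This gives $|u-u'|\le C|\psi(t,u)-\psi(t,u')|$. Thus $\psi(t,\cdot)$ is continuous and injective with closed range. By invariance of domain, it is bijective, and its inverse is uniformly Lipschitz and measurable in $t$.

The loop equation becomes $u=\psi^{-1}(\cdot,e+\tilde Fu)$ with
$$\tilde F\doteq(Q-Q(\infty))(H-K)+Q(\infty)\big(F-K+K(\infty)\big).$$
The inequality in Definition 1 persists when the partition is refined, and a strictly proper LTI system has arbitrarily small gain on short intervals. The right-hand side is therefore a contraction on each cell of a sufficiently fine partition. Solving cell by cell gives a unique causal solution.

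Part (c): Suppose that the loop with $Q'$ maps $L_2$ into $L_2$, where $Q'$ lies on the path. Part (a) and causality give $\|P_Tu\|\le C_1\|P_Te\|$ for all $e\in L_{2e}$. A solution for another matrix $Q''$ is a solution for $Q'$ with the input $e+(Q''-Q')z$. If $g$ is the gain of $H-K$, then
$$\|P_Tu\|\le C_1\|P_Te\|+C_1g\,\|Q''-Q'\|_\infty\|P_Tu\| .$$
So the loop with $Q''$ maps $L_2$ into $L_2$ whenever $C_1g\|Q''-Q'\|_\infty<1$. Finitely many such steps cover the path, and Part (a) gives the stated bound. ∎
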